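# ADAPTIVE MCMC CAN BE EXPONENTIALLY FASTER THAN EVERY MARKOV CHAIN ALGORITHM

Claude

*Autonomous unpublished manuscript*

We ask whether adaptive Markov chain Monte Carlo (MCMC) can achieve convergence rates that no non-adaptive method can match, when the target is known only through evaluations of an unnormalized density. We construct a family of bimodal targets on which the equi-energy sampler and importance-resampling MCMC approach the target in polynomial time from every initial state. Every Markov chain algorithm with subexponential memory and cost per step needs exponential time on this family. The lower bound allows arbitrary non-local moves, irreversibility, auxiliary variables and a constant stationary bias. Versions of it hold in stationarity, and for kernels tuned with full knowledge of the target. It applies although both modes are easy to find and easy to sample. We also characterize when adaptation can be removed: a Markov chain can match a sampler exactly when that sampler's errors on other targets have short refutations. Finally, for the mean-field $q$-state Potts model at or below the critical temperature, we show that importance-resampling MCMC can be made rapidly mixing if and only if the interaction parameter is at least $q$.

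*Keywords and phrases:* adaptive Monte Carlo, equi-energy sampler, mixing time, oracle complexity, Potts model.

## 1. Introduction.

Markov chain Monte Carlo methods need only evaluations of an unnormalized density, and they converge to the right distribution whatever that density is. When the target is multimodal this convergence can be very slow, even with devices such as parallel tempering (Geyer, 1991). Adaptive methods try to do better by using the history of the simulation. Some tune an invariant kernel (Haario et al., 2001). Others, including the equi-energy sampler (Kou et al., 2006) and importance-resampling MCMC (IR-MCMC; Atchadé, 2009), jump to states visited earlier by auxiliary chains. These remain consistent for every target, but preserve it only in the limit.

Schmidler and Woodard asked whether such methods can turn slow mixing into rapid mixing. They proved that several of them mix slowly on a mixture of normals. They also showed that resampling methods obey a conductance bound like that for parallel tempering, up to a factor $\psi_A$ measuring how far the process drifts from its target. This suggested that these methods give no qualitative improvement, but left open whether the drift can be put to use. Their result for the mean-field Potts model is conditional on the same factor.

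Other work bounds the convergence rates of adaptive algorithms (Atchadé, 2010; Atchadé and Wang, 2015; Brown and Rosenthal, 2024; Pillai and Smith, 2013). However, a comparison with one Markov chain cannot show that adaptation is needed, since a better chain may exist. Conductance bounds for lifted chains (Chen et al., 1999) assume a prescribed graph of allowed moves. So does the analysis by Apers et al. (2021) of the roles played by invariance and initialization. Oracle bounds based on a hidden mode (Ge et al., 2018) allow arbitrary moves, but apply equally to adaptive methods.

Here we compare the equi-energy and IR-MCMC samplers with *all* Markov chain algorithms, and obtain an exponential separation (Theorem 3.1). To our knowledge this is the first result of its kind.

The lower bound rests on a simple obstruction. In stationarity, a Markov chain must leave a heavy mode much less often than a light one. If the chain cannot tell which of two modes is heavier, it can be valid for all targets only by almost never crossing. An adaptive sampler may cross freely, and correct any resulting error later.

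We hide the weights using graphs with random labels, a device from query complexity (Childs et al., 2003; Goldreich and Ron, 2002; see also Ben-Hamou et al., 2018). To handle auxiliary variables, whose stationary law may depend on the target in an arbitrary way, we treat the state of the chain as an untrusted witness. We then use the amplification argument of Böhler et al. (2006), applied to approximate counting by Aaronson et al. (2020).

Our targets are constructed for the purpose, but the mechanism of the speed-up also appears in the mean-field Potts model. There we find the exact threshold for IR-MCMC (Theorem 5.2). We also identify the property on which any separation of this kind must depend (Theorem 6.1).

Sections 2 and 3 define the algorithms and state the main result. Section 4 constructs the targets and gives the lower bounds. Section 5 treats the adaptive samplers, and Section 6 determines when adaptation can be removed. Section 7 discusses the scope of the results.

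## 2. Adaptive and Non-adaptive MCMC Techniques.

Let $\mathcal X$ be finite. For $f:\mathcal X\to(0,\infty)$, write $\pi=\pi_f$ for the distribution proportional to $f$. An algorithm learns about $f$ only by evaluating it at points of its choice. Our lower bounds place no limit on other computation.

### 2.1. Markov chain algorithms.

**Definition 2.1.** A *Markov chain algorithm* consists of a finite set $\Omega$, an output map $x:\Omega\to\mathcal X$, and a randomized procedure which simulates a Markov kernel $K_f$ on $\Omega$ using evaluations of $f$. It must be *valid*: for every positive $f$, the kernel $K_f$ has a stationary distribution $\Pi_f$ whose image under $x$ is $\pi_f$.

The *cost* $\kappa\ge1$ bounds the number of evaluations per step, and the *memory* is $\log_2|\Omega|$. The algorithm is *explicit* if $\Pi_f(\omega)\propto G_f(\omega)$, where $G_f(\omega)\ge0$ can be computed deterministically with at most $\kappa$ evaluations.

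We write $X_n=x(\omega_n)$ for the output process. The kernel need not be reversible or local, and a single step may contain a long pilot run. Metropolis-Hastings, tempered transitions, parallel tempering, lifted chains and pseudo-marginal chains on finite spaces are all of this form. Variables that are refreshed at each step use no memory.

### 2.2. Multichain resampling methods.

We follow Schmidler and Woodard in calling the next two algorithms *multichain resampling* (MRAM) methods. Each runs processes $X^{(1)},\dots,X^{(I)}$ with targets

$$\pi^{(i)}\propto(f\wedge c_i)^{\beta_i},\qquad 1=\beta_1>\dots>\beta_I\ge0,\qquad c_1=\infty,$$

using irreducible aperiodic $\pi^{(i)}$-reversible kernels $T_i$. The output is $X_n=X^{(1)}_n$.

We include both the truncation and the staged burn-in of Kou et al. (2006). Chain $i$ stays at its initial state until time $t_i=2B(I-i)$, and its states are stored from time $t_i+B$ onward. Chain $I$ moves by $T_I$. Each chain $i<I$ moves by $T_i$ with probability $\alpha\in(0,1)$. Otherwise it makes an *attempt* to jump to a state previously stored by chain $i+1$.

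*Equi-energy sampler.* The range of $f$ is divided into bins. From $x$, choose $y$ uniformly from the stored states in the same bin, and accept it with probability

$$\min\left\{1,\frac{\pi^{(i)}(y)\,\pi^{(i+1)}(x)}{\pi^{(i)}(x)\,\pi^{(i+1)}(y)}\right\}.$$

If the bin is empty, move by $T_i$. We take the bins to be the individual values of $f$, so every proposed jump is accepted.

*Importance-resampling MCMC.* Move to a stored state $y$ chosen with probability proportional to $\pi^{(i)}(y)/\pi^{(i+1)}(y)$.

Both samplers are consistent for every positive $f$. Indeed, suppose the empirical distribution of chain $i+1$ converges to $\pi^{(i+1)}$. Then the transition matrices of chain $i$ converge to an irreducible aperiodic matrix preserving $\pi^{(i)}$. On a finite space this implies convergence of its marginal and empirical distributions, and the claim follows by induction.

## 3. Mixing Times.

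Let $\pi_n$ be the law of $X_n$. The mixing time is

$$\tau_\epsilon=\sup\min\{n:\|\pi_{n'}-\pi\|_{\rm TV}<\epsilon\ \text{ for all } n'\ge n\},$$

where the supremum is over the initial state of the whole algorithm. Only the output is required to converge. An algorithm is *rapidly mixing* if $\tau_\epsilon$ is polynomial in the problem size $d$ for every fixed $\epsilon$, and *slowly mixing* if it is exponential for some $\epsilon$. For estimation we use

$$\mathrm{MSE}_n(g)=E\Big(\frac1n\sum_{m=1}^n g(X_m)-\pi(g)\Big)^2 .$$

Throughout, $d$ is sufficiently large, and $C,c$ are positive constants that may change from line to line.

**Theorem 3.1.** *There are spaces $\mathcal X_d$ with $\log|\mathcal X_d|=O(d)$, and families $\mathcal F_d$ of positive functions on them, with the following properties.*

*(i) An equi-energy sampler and an IR-MCMC sampler, each with $O(d)$ chains and tuned using $d$ alone, satisfy*

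$$\|\pi_n-\pi_f\|_{\rm TV}\le C/d\qquad\text{for } d^{15}\le n\le2^{d/4},$$

*for every $f\in\mathcal F_d$ and every initial state. For IR-MCMC this holds for all $n\ge d^{15}$.*

*(ii) For every Markov chain algorithm with cost and memory at most $2^{d/20}$, there are $f\in\mathcal F_d$ and an initial state such that*

$$\|\pi_n-\pi_f\|_{\rm TV}\ge\tfrac12-3\cdot2^{-d/20}\qquad\text{for all } n\le2^{d/20}.$$

Part (ii) follows from Theorem 4.1 and part (i) from Theorem 5.1.

## 4. Bounds for Markov Chain Algorithms.

### 4.1. The targets.

Put $L=2^d$, $D=13d$ and $\Lambda=\{0,1\}^{3d}$. The space $\mathcal X_d$ is the vertex set of a fixed graph with four parts.

- **Cores.** A core is a tuple $(s,a,j,u)$, where $s\in\{+,-\}$, $a,j\in\Lambda$, and $u$ is a binary string of length at most $3d$. Two cores are adjacent if one is obtained from the other by appending a bit to $u$, by exchanging $a$ and $u$ when $u\in\Lambda\setminus\{a\}$, or by flipping one bit of $j$ when $u$ is empty.
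- **Trees.** Each core is the base of its own complete binary tree, with levels $0,\dots,D$. The core is at level $0$.
- **The funnel.** This is one further tree, whose base $o$ is assigned level $d$. Its vertices have two children at levels $d,\dots,2d-1$ and four children at levels $2d,\dots,D-1$.
- **Gates.** For each $s$, a vertex $\gamma_s$ is adjacent to $o$ and to the core $(s,0,0,\emptyset)$.

The graph is connected, with diameter $O(d)$ and degrees at most $10d$. The funnel has $L^{23}$ leaves, and at most $9L^{22}$ vertices lie outside the funnel. Our Metropolis kernels propose each neighbor with probability $1/\Delta$, where $\Delta=20d$, and otherwise hold.

An *instance* specifies, for each sign $s$:

- a set $V_s\subset\Lambda$ containing $0$, of even size $N_s\in[L,L^2]$;
- a perfect matching $\sigma_{s,j}$ of $V_s$ for each $j\in\Lambda$, regarded as an involution;
- a number $p_s\in[1/4,3/4]$, with $p_++p_-=1$.

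A core $(s,a,j,u)$ is *open* if $a\in V_s$ and $u$ is a prefix of $\sigma_{s,j}(a)$. The *mode* $M_s$ is the union of the trees of the open cores of sign $s$. Vertices in the trees of all other cores are *closed*. Define

$$\varphi(k)=\begin{cases}2^{-k},&k\le2d,\\ 2^{-2d}\,64^{-(k-2d)},&k>2d,\end{cases}$$

and

$$f(x)=\begin{cases}\varphi(k),&x\text{ at level }k\text{ in a mode or the funnel},\\ p_s\,\varphi(d),&x=\gamma_s,\\ \varphi(D)\,L^{-2\,\mathrm{dist}(x,o)},&x\text{ closed}.\end{cases}$$

The $f$-mass of $M_s$ is $N_s$ times a number that depends only on $d$ and exceeds $L^3$. The mass outside the modes is at most $1$. Hence

$$\pi_f(M_s)=\frac{N_s}{N_++N_-}\,\big(1-O(L^{-4})\big).\tag{1}$$

Call an instance *regular* if

$$\#\{j:\sigma_{s,j}(a)=a'\}\ge L^3/(2N_s)\qquad\text{for each } s \text{ and all distinct } a,a'\in V_s.$$

We let $\mathcal F_d$ consist of the regular instances with $p_s=N_s/(N_++N_-)$. For these targets, a Metropolis chain leaving the funnel enters each mode with probability proportional to its weight. The following lemma, proved in Appendix A, shows that each mode is also easy to sample.

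**Lemma 4.1.** *For a regular instance, the Metropolis chain restricted to $M_s$ is within $1/L$ of $\pi|_{M_s}$ in total variation after $m_0=\lceil Cd^5\rceil$ steps, from any initial state in $M_s$.*

### 4.2. Lower bounds.

Let $P_N$ be the law of an instance with $p_\pm=1/2$, $N_+=N$ and $N_-=L$. The sets are independent and uniform, and given the sets so are the matchings. Each count in the definition of regularity is binomial with mean at least $L^3/N_s\ge L$. A Chernoff bound gives

$$P_N(\text{not regular})\le2L^4e^{-L/8}.\tag{2}$$

Regular instances in the support of $P_L$ belong to $\mathcal F_d$ and have $\pi_f(M_+)\le1/2$. Instances in the support of $P_{L^2}$ have $\pi_f(M_+)\ge1-2/L$.

Put $R=L^{1/20}$. The next lemma says that these two kinds of instance cannot be told apart, even with $R$ bits of advice. It is proved in Appendix A.

**Lemma 4.2.** *Let $P,P'$ be $P_L,P_{L^2}$ in either order. Consider at most $2^R$ randomized procedures, indexed by $\omega$. Each makes at most $3R^2$ evaluations and returns a number in $[0,1]$ with mean $v_f(\omega)$. If*

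$$P\{\max_\omega v_f(\omega)\ge v\}\ge2^{-R},$$

*then $v_f(\omega)>v-2/R$ for some $\omega$ and some regular $f$ in the support of $P'$.*

**Theorem 4.1.** *For every Markov chain algorithm with cost and memory at most $R$, there are $f\in\mathcal F_d$ with $\pi_f(M_+)\le1/2$, and an initial state, such that*

$$\Pr(X_n\in M_+\text{ for all }n\le R)\ge1-3/R.$$

*Proof.* Procedure $\omega$ runs the chain from $\omega$ for $\lfloor R\rfloor$ steps. It returns $1$ if all outputs lie in $M_+$, and $0$ otherwise. Membership in $M_+$ is decided by one evaluation, so at most $3R^2$ evaluations are used.

Let $f$ be in the support of $P_{L^2}$. By validity and a union bound,

$$\sum_\omega\Pi_f(\omega)v_f(\omega)\ge1-2(R+1)/L\ge1-1/R .$$

Thus $\max_\omega v_f(\omega)\ge1-1/R$ for every such $f$. Apply Lemma 4.2 with $P=P_{L^2}$ and $P'=P_L$. □

Exact validity is not essential. Suppose the image of $\Pi_f$ is only within $\eta$ of $\pi_f$ in total variation. Applying the proof to the indicator of $X_n\in M_+$ gives, for each $n\le R$, a target in $\mathcal F_d$ and an initial state with error at least $1/2-\eta-3/R$.

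The proof also covers methods such as simulated tempering, where only some states produce an output and validity is conditional on producing one. Start from $\Pi_f$ conditioned on those states. The probability of an output outside $M_+$ at any given step is then still at most $\pi_f(M_+^c)$.

For explicit algorithms, the difficulty persists in stationarity. Define

$$g^*=p_-\mathbf 1_{M_+}-p_+\mathbf 1_{M_-},$$

which has mean zero for every target in $\mathcal F_d$.

**Theorem 4.2.** *Consider an explicit Markov chain algorithm of cost $\kappa\le R$ and any memory. For every $n\le R$ there is $f\in\mathcal F_d$ for which the chain started from $\Pi_f$ satisfies*

$$\mathrm{MSE}_n(g^*)\ge c/\kappa^2 .$$

So an exponentially long stationary run yields only $O(\kappa^2)$ effective samples. The proof, in Appendix A, is a change of measure in the manner of Chapman and Robbins (1951).

In these two theorems the hard target may depend on the algorithm. For kernels on $\mathcal X_d$ itself, almost every target is hard, even after optimal tuning. Write $\Phi_T(A)=\sum_{x\in A}\pi(x)T(x,A^c)/\{\pi(A)\pi(A^c)\}$ for the conductance of $A$.

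**Theorem 4.3.** *Let $\{T_\theta\}$ be a family of at most $2^R$ kernels on $\mathcal X_d$, each of cost at most $R$ and each preserving $\pi_f$ for every positive $f$. With $P_L$-probability at least $1-2^{1-R}$, we have $f\in\mathcal F_d$ and*

$$\max_\theta\Phi_{T_\theta}(M_+)\le8/R .$$

*Proof.* Procedure $\theta$ runs the Metropolis chain restricted to $M_+$ for $m_0$ steps from $(+,0,0,\emptyset)$. It then applies $T_\theta$ and returns the indicator of leaving $M_+$. By Lemma 4.1, on regular instances its mean $v_f(\theta)$ is within $1/L$ of

$$e_f(\theta)=\sum_x\pi|_{M_+}(x)\,T_\theta(x,M_+^c).$$

Invariance gives $e_f(\theta)\le\pi(M_+^c)/\pi(M_+)$. On regular instances in the support of $P_{L^2}$ it follows that $v_f(\theta)\le4/L<1/R$. Lemma 4.2 therefore implies

$$P_L\{\max_\theta v_f(\theta)\ge3/R\}<2^{-R}.$$

Under $P_L$ we have $\Phi_{T_\theta}(M_+)\le2e_f(\theta)$, and (2) completes the proof. □

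## 5. Examples of Rapid Mixing.

### 5.1. MRAM samplers on the family $\mathcal F_d$.

For both samplers take $1-\alpha=d^{-6}$ and $B=d^{13}$. The last chain has $\beta_I=0$ and draws independent uniform states. All other $T_i$ are Metropolis kernels with the proposal of Section 4.1.

For IR-MCMC take $I=2$. For the equi-energy sampler take $I=11d+3$ and

$$c_i=\varphi(k_i),\qquad k_i=2d+i-2,\qquad 2\le i<I,$$

with any decreasing choice of $\beta_2,\dots,\beta_{I-1}$ in $[1/2,1)$.

**Theorem 5.1.** *For either sampler, every $f\in\mathcal F_d$, every initial state, and $d^{15}\le n\le L^{1/4}$,*

$$\|\pi_n-\pi\|_{\rm TV}\le\frac Cd,\qquad\sup_{|g|\le1}\mathrm{MSE}_n(g)\le\frac Cd,\qquad\mathrm{MSE}_n(g^*)\le\frac{d^{15}}n .$$

*For IR-MCMC the first bound holds for all $n\ge d^{15}$, so this sampler is rapidly mixing.*

The proof is in Appendix B. The auxiliary chains settle in the funnel, although the colder ones would be in the modes at equilibrium. Their stored states repeatedly return chain 1 to the funnel, and each return leads to a fresh choice of mode. By the last bound, the effective sample size for $g^*$ grows linearly over an exponentially long run, in contrast with Theorem 4.2.

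### 5.2. IR-MCMC on the mean-field Potts model.

Fix $q\ge3$. For $z\in\{1,\dots,q\}^d$, let $a(z)$ be the vector of color proportions, and let

$$\pi(z)\propto\exp\{\lambda d\,\|a(z)\|^2/2\}.$$

The critical value is $\lambda_c=2(q-1)\log(q-1)/(q-2)<q$. Parallel tempering with tempered densities has an exponentially small spectral gap for all $\lambda\ge\lambda_c$ (Bhatnagar and Randall, 2004; Woodard et al., 2009).

Consider IR-MCMC with untruncated tempered densities. Let each $T_i$ be the Metropolis kernel that proposes a uniform color at a uniform site.

**Theorem 5.2.**

*(a) If $\lambda_c\le\lambda<q$, there are $\epsilon,c>0$ such that $\tau_\epsilon\ge e^{cd}/I-1$ for every choice of $I$, temperatures, $\alpha$ and $B$.*

*(b) If $\lambda\ge q$, the sampler with $I=2$, $\beta_2=0$, $B=d^2$ and a suitable inverse-polynomial $1-\alpha$ is rapidly mixing.*

*Proof.* (a) Let $\mu$ be uniform on configurations, let $a^0=(1/q,\dots,1/q)$, and put

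$$w(z)=\exp\{\lambda d\,\|a(z)-a^0\|^2/2\}\ge1 .$$

Then $\pi^{(i)}\propto w^{\beta_i}\mu$. Start every chain from $\mu$. We claim that

$$\Pr(X_n^{(i)}=z)\le w(z)^{\beta_i}\mu(z)\qquad\text{for all }i,n,z.\tag{3}$$

This holds at $n=0$ and is preserved by $T_i$. Now consider resampling from $m$ stored states. Their total weight is at least $m$, so by induction the probability of selecting $z$ is at most

$$\frac{w(z)^{\beta_i-\beta_{i+1}}}m\sum_{\text{stored }j}\Pr(X_j^{(i+1)}=z)\le w(z)^{\beta_i}\mu(z).$$

This proves (3).

The $\mu$-probability of a vector of proportions $a$ is at most $\exp\{-d\sum_k a_k\log(qa_k)\}$, and

$$\sum_k a_k\log(qa_k)=\tfrac q2\|a-a^0\|^2+O(\|a-a^0\|^3).$$

Since $\lambda<q$, for small fixed $\delta$ the shell $\{\delta/2\le\|a-a^0\|\le\delta\}$ has $w\mu$-mass at most $e^{-cd}$.

Let $A=\{\|a-a^0\|>\delta\}$. The first visit of any chain to $A$ occurs either at time zero or by a single-site move from the shell. By (3), its probability by time $n$ is at most $I(n+1)e^{-cd}$.

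Ellis and Wang (1990) proved that the law of $a(z)$ under $\pi$ converges to a finite mixture of point masses. For $\lambda\ge\lambda_c$ this mixture gives positive mass to points other than $a^0$. So $\pi(A)$ is bounded away from zero for small $\delta$, proving (a).

(b) Consider the orbits of configurations under permutations of sites and colors. Lemma C.1 shows that the chain induced by $T_1$ on orbits is within $1/d$ of stationarity after a polynomial number $m_1$ of steps. Take $1-\alpha=1/(dm_1)$.

By time $B$, chain 2 has refreshed every site except with probability $de^{-d}$. Up to this error we may suppose its stored path is stationary. Every resampled state then has a law invariant under both kinds of permutation.

Let $n\ge2B+d^2m_1$. With probability $1-O(1/d)$, chain 1 has made an attempt and its last attempt was at least $m_1$ steps ago. Given the time of that attempt, $X_n$ has a permutation-invariant law whose image on orbits is within $1/d$ of that of $\pi$. For two such invariant laws, passing to orbits preserves total variation distance. Hence $\|\pi_n-\pi\|_{\rm TV}=O(1/d)$. □

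Part (a) removes the drift condition from Corollary 5.2 of Schmidler and Woodard for IR-MCMC in this range, and includes the critical point. Part (b) shows that the condition cannot be removed in general once a burn-in is allowed.

The disordered phase loses local stability at $\lambda=q$. The resulting benefit for specially initialized dynamics, for annealing, and for mixing modulo symmetry is known (Blanca et al., 2025; He et al., 2026; *Mixing of symmetry-aware Markov chains*, 2026). The Potts model alone cannot separate adaptive methods from all Markov chains. For example, Rudzis (2026) constructs a rapidly mixing form of parallel tempering for it.

## 6. When Adaptation Can Be Removed.

The samplers of Section 5.1 benefit from the relation $p_s=N_s/(N_++N_-)$, whose failure has no short certificate. We now show that, for estimation, this is precisely what prevents a Markov chain from imitating a sampler.

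Let $\mathcal X_d$ be any finite spaces with $\log|\mathcal X_d|$ polynomial in $d$. Let $\mathcal F_d$ be any families of targets, and fix statistics $g:\mathcal X_d\to[0,1]$. Let $\mathcal A$ be a sampler using polynomially many evaluations, such as an adaptive algorithm stopped at a polynomial time. Write $m(f)$ for the mean of $g$ at its output, and assume that

$$\sup_{f\in\mathcal F_d}|m(f)-\pi_f(g)|\to0 .$$

Say that *errors of size $\eta$ are refutable* if there is a randomized test, taking a string of polynomial length and using polynomially many evaluations, with two properties:

- for $f\in\mathcal F_d$, every string is accepted with probability at most $1/3$;
- for every positive $f$ with $|m(f)-\pi_f(g)|>\eta$, some string is accepted with probability at least $2/3$.

**Theorem 6.1.** *The following are equivalent.*

*(a) For every $\eta>0$, errors of size $\eta$ are refutable for all large $d$.*

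*(b) For every $\eta>0$ and all large $d$, there are a kernel $K_f$ of polynomial cost and memory, an output map, and a polynomial $n$ such that:*

- *for every positive $f$ and every stationary distribution, $|Eg(X_0)-\pi_f(g)|\le\eta$;*
- *for every $f\in\mathcal F_d$ and every initial state, $|Eg(X_n)-\pi_f(g)|\le\eta$.*

*Proof.* Assume (b), and let the string encode an initial state $\omega$. On $\mathcal F_d$ we have $|E_\omega g(X_n)-m(f)|\le2\eta$ for every $\omega$. If instead $|m(f)-\pi_f(g)|>4\eta$, averaging over a stationary distribution shows that this difference exceeds $3\eta$ for some $\omega$. The two cases are distinguished by $O(\eta^{-2})$ runs of the chain and of $\mathcal A$. So errors of size $4\eta$ are refutable.

Assume (a), with strings of length $S$. By repetition, reduce the error probability of the test to $\xi=\eta2^{-S-1}$. Define a chain on triples $(x,y,\omega)$ with output $x$. At each step, update $y$ by a lazy Metropolis kernel with uniform proposals, and test $\omega$. If the test accepts, keep $\omega$ and set $x=y$. If it rejects, draw $\omega$ uniformly and draw $x$ from $\mathcal A$.

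On $\mathcal F_d$, each output is a fresh draw from $\mathcal A$ except with probability $\xi$. This gives the second property with $n=1$.

Now take any $f$ and any stationary distribution, and let $r$ be the stationary probability of rejection. The $y$-chain is ergodic and evolves independently of the $\omega$-chain, so

$$Eg(x)=(1-r)\,\pi_f(g)+r\,m(f).$$

The bias is at most $\eta$ if $|m(f)-\pi_f(g)|\le\eta$. Otherwise some string $\omega^*$ is rejected with probability at most $\xi$. The stationarity equation at $\omega^*$ then gives $r2^{-S}\le\xi$, so the bias is again at most $\eta$. □

## 7. Conclusions.

Resampling from the past can give an exponential improvement over every Markov chain algorithm. It can do so with the equi-energy and IR-MCMC samplers themselves, so the drift isolated by Schmidler and Woodard can be exploited. Theorem 4.3 shows that no choice from a parametric family of invariant kernels reproduces this improvement.

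The result has several limits. It is an oracle separation on a constructed family, and the exponents have not been optimized. Our samplers use a burn-in. For the equi-energy sampler we control the error over an exponentially long window and in the limit, but not at all intermediate times. The lower bounds concern forgetting the initial state and accumulating effective samples. They do not prevent a specially initialized chain from producing one good draw, as the Metropolis chain started at $o$ does.

The speed-up also carries a risk. By Theorem 6.1, a sampler that no Markov chain can match must, on some other targets, make errors that cannot be efficiently refuted. It would be useful to know which statistical models have the structure that makes such a sampler accurate.

## APPENDIX A: RESULTS FOR SECTION 4

### A.1. Proof of Lemma 4.1.

Fix $s$ and omit it from the notation. For a function $g$ on $M$, put

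$$\mathcal D=\sum_{\{x,y\}\text{ an edge in }M}\big(f(x)\wedge f(y)\big)\big(g(x)-g(y)\big)^2 .$$

Write $g(a,j)$ for its value at the core $(s,a,j,\emptyset)$. Let $g_a$ be the average over $j$, and $\bar g$ the average of $g_a$ over $a\in V$. The Poincaré inequality for the hypercube gives

$$\sum_{a,j}(g(a,j)-g_a)^2\le\mathcal D.$$

The cores indexed by $(a,j)$ and $(\sigma_j(a),j)$ are joined by a path of $6d+1$ edges through open cores. Distinct such paths are edge-disjoint. By Cauchy–Schwarz and the previous bound,

$$\sum_{a,j}(g_a-g_{\sigma_j(a)})^2\le Cd\,\mathcal D.$$

By regularity, the left side is at least

$$\frac{L^3}{2N}\sum_{a,a'}(g_a-g_{a'})^2=L^3\sum_a(g_a-\bar g)^2 .$$

Hence $\sum_{a,j}(g(a,j)-\bar g)^2\le Cd\,\mathcal D$. Each pair $(a,j)$ has $3d+1$ open cores, forming a path. Another application of Cauchy–Schwarz gives

$$\sum_{\text{open cores }y}(g(y)-\bar g)^2\le Cd^2\mathcal D .$$

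In the tree of an open core, the subtree at a vertex $y$ has mass at most $(D+1)f(y)$. The edge from $y$ to its parent has weight $f(y)$ in $\mathcal D$. Writing $b(x)$ for the base of the tree containing $x$, we obtain

$$\sum_{x\in M}f(x)\big(g(x)-g(b(x))\big)^2\le D(D+1)\mathcal D .$$

Together these bounds give $\sum_{x\in M}f(x)(g(x)-\bar g)^2\le Cd^3\mathcal D$. The spectral gap is therefore at least $c/(d^3\Delta)\ge cd^{-4}$. The chain is lazy and its stationary probabilities are at least $L^{-C}$, so the lemma follows. □

### A.2. Transcripts.

With $p_\pm=1/2$, an evaluation of $f$ can be answered by at most two *elementary queries*. The first asks whether $a\in V_s$. If so, the second asks for $\sigma_{s,j}(a)$. We omit queries whose answers are already known.

A *known member* of $V_s$ is $0$, a label that has tested positive, or a label returned by a matching query. Call an answer *exceptional* if it is a positive membership answer, or a matching answer equal to a known member. Call all other answers *ordinary*.

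**Lemma A.1.** *Consider a procedure making at most $Q\le L^{1/3}$ elementary queries, and let $N\in[L,L^2]$ be even.*

*(i) Under $P_N$, given the past, the next answer is exceptional with probability at most $2Q/L$.*

*(ii) Given any initial transcript, the probabilities under $P_N$ and $P_L$ of a continuation with $\ell$ exceptional answers differ by a factor at most $2\rho^\ell$, where $\rho=1+2(N-L)/L$.*

*Proof.* Consider a query about a set of size $N$, with $k$ known members and $U$ labels of unknown status. By symmetry, the remaining members form a uniform subset of those $U$ labels. Given the set, the unrevealed part of each matching is uniform.

A membership query is therefore positive with probability $(N-k)/U\le2/L$. For a matching query, suppose $e$ members are already known to be paired in that matching. Each other unpaired known member is returned with probability $1/(N-1-e)$. The remaining probability is spread uniformly over the $U$ unknown labels. Since $k-1,e\le Q$, this proves (i).

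Given that an answer is ordinary, its law does not depend on $N$. Ordinary answers thus contribute a total factor at most $(1-2Q/L)^{-Q}\le2$ to the likelihood ratio, in either direction. An exceptional answer contributes at most $(N-k)/(L-k)$ or $(N-1-e)/(L-1-e)$. Both are at most $\rho$. □

### A.3. Proof of Lemma 4.2.

By Lemma A.1(i), the probability of at least $\ell$ exceptional answers is at most $(2Q^2/L)^\ell\le2^{-\ell}$. For $N=L^2$ we have $\rho\le2L$. So every randomized test with at most $L^{1/3}$ elementary queries satisfies

$$P(\text{accept})\le2(2L)^\ell P'(\text{accept})+2^{-\ell}.\tag{4}$$

Choose a fixed $\omega$ with $P\{v_f(\omega)\ge v\}\ge2^{-2R}$. Run procedure $\omega$ independently $\lceil d^2R^3\rceil$ times, and accept if the average is at least $v-1/R$. This takes $O(d^2R^5)\le L^{1/3}$ elementary queries. For each $f$, Hoeffding's inequality bounds the probability of a deviation $1/R$ in a given direction by $e^{-2d^2R}$.

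Thus $P(\text{accept})\ge2^{-2R-1}$. Taking $\ell=\lceil2R\rceil+2$ in (4) gives

$$P'(\text{accept})\ge e^{-CdR}.$$

If the conclusion of the lemma failed, (2) would give

$$P'(\text{accept})\le e^{-2d^2R}+2L^4e^{-L/8},$$

a contradiction for large $d$. □

### A.4. Proof of Theorem 4.2.

Choose an even $N$ with $1/\kappa\le(N-L)/L\le2/\kappa$. By (1), every $f$ in the support of $P_N$ has $\pi_f(g^*)\ge1/(10\kappa)$. For $J\in\{L,N\}$ define

$$\widetilde P_J(f,\omega)=\frac{P_J(f)\,G_f(\omega)}{Z_J},$$

where $Z_J$ is the normalizing constant. Under either law, $\omega$ has distribution $\Pi_f$ given $f$.

Let $t$ be the transcript of the at most $2\kappa$ elementary queries used to compute $G_f(\omega)$. The value of $G_f(\omega)$ is determined by $(\omega,t)$. By Lemma A.1, $P_N(t)$ and $P_L(t)$ differ by a factor at most

$$2(1+4/\kappa)^{2\kappa}\le C_0:=2e^8 .$$

The same therefore holds for $Z_N$ and $Z_L$, and

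$$\widetilde P_N(\omega,t)\le C_0^2\,\widetilde P_L(\omega,t).$$

Under $\widetilde P_J$, the conditional law of $f$ given $(\omega,t)$ is $P_J(\cdot\mid t)$.

Run the chain from $\omega$, and let $Y$ be the average of $g^*(X_1),\dots,g^*(X_n)$. In total this uses $Q\le6R^2$ elementary queries. The continuation of $t$ contains an exceptional answer with probability at most $2Q^2/L$. Every other continuation has likelihood ratio at most $2$. By stationarity and Jensen's inequality,

$$\frac1{100\kappa^2}\le\widetilde E_NY^2\le2C_0^2\,\widetilde E_LY^2+\frac{2Q^2}L .$$

Since $Q^2/L=o(\kappa^{-2})$, we obtain $\widetilde E_LY^2\ge c/\kappa^2$.

It remains to exclude irregular instances. Each possible answer has conditional probability at least $1/(2L^3)$. By (2), for every $t$,

$$P_L(\text{not regular}\mid t)\le(2L^3)^{2\kappa}\,2L^4e^{-L/8}=o(\kappa^{-2}).$$

So some regular $f$ in the support of $P_L$ has $E(Y^2\mid f)\ge c/\kappa^2$. This $f$ lies in $\mathcal F_d$ and has $\pi_f(g^*)=0$. □

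## APPENDIX B: PROOF OF THEOREM 5.1

Fix a horizon $n$ with $d^{15}\le n\le L^{1/4}$. Chain $i$ does not influence chains of larger index, so we may condition on their entire paths.

We use one observation about closed states. Under $T_i$ with $i<I$, a closed state moves nearer to $o$ with probability at least $1/\Delta$. It moves to a closed state farther from $o$ with probability at most $1/L$, because $\beta_i\ge1/2$. Hence $T_i$ leaves the closed states in expected time $O(d^2)$.

### B.1. The auxiliary chains.

Let $\mathcal U$ be the part of the funnel above level $3d/2$, and put $k_1=2d$. For $i\ge2$, let $\mathcal G_i$ be the event that all states stored by chain $i$ up to time $n$ lie in $\mathcal U$. For the equi-energy sampler we also require that chain $i$ has stored a state at level $k_{i-1}$ by time $t_{i-1}$.

**Proposition B.1.** *For either sampler, $\Pr(\mathcal G_2^c)\le Cdn L^{-1/2}$.*

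*Proof.* A uniform state lies outside $\mathcal U$ with probability $O(1/L)$. It is a leaf of the funnel with probability at least $1/2$. Thus $\Pr(\mathcal G_I^c)\le Cn/L$, which settles IR-MCMC. For the equi-energy sampler, fix $2\le i<I$ and condition on a path of chain $i+1$ in $\mathcal G_{i+1}$.

For a state at level $k$ in a mode or the funnel, let $J=|k-k_i|$. Suppose that $J>0$ and the state is not the base of a tree. Then $T_i$ decreases $J$ with probability at least $1/\Delta$, and increases it with at most half the probability of a decrease. There are two cases:

- Below level $k_i$ the truncated density is constant, and there are at least two children and one parent.
- Above level $k_i$ there are at most four children, each accepted with probability at most $64^{-1/2}=1/8$.

In particular, $2^J$ is a supermartingale until $J=0$ or a base is reached.

From any state that is not closed, at most two moves, of total probability at least $\Delta^{-2}$, lead to a vertex of a mode or the funnel that is not a base. From there $J$ reaches zero before exceeding its initial value with probability at least $1/2$. The expected time until one of these events is $O(d^2)$. So from any state at all, $T_i$ reaches level $k_i$ in a mode or the funnel within $Cd^2$ steps with probability at least $cd^{-2}$.

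Chain $i$ follows such a path with no attempts, and then makes an attempt, with probability at least

$$cd^{-2}\alpha^{Cd^2}(1-\alpha)\ge cd^{-8}.$$

On $\mathcal G_{i+1}$ that attempt takes it to level $k_i$ of the funnel. With probability at least $\alpha/\Delta$ it then moves to level $k_i-1$. Dividing time into blocks, any interval of length $B$ contains visits to both of these levels of the funnel, except with probability $e^{-cd^2}$. Apply this to $[t_i,t_i+B]$ and $[t_i+B,t_i+2B]$.

Once the chain has reached level $k_i$ of the funnel, it stays in $\mathcal U$ as long as $J<d/2$. This is because jumps preserve the level and land in the funnel. By the supermartingale property, each excursion of $J$ from zero reaches $d/2$ with probability at most $2L^{-1/2}$. There are at most $n$ excursions. So the conditional probability of $\mathcal G_i^c$ is at most $CnL^{-1/2}$, and summing over $i$ proves the proposition. □

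### B.2. The output chain.

Modify chain 1 by rejecting every Metropolis move out of a mode. Such a move has probability at most $1/L$ per step. The original and modified processes can therefore be coupled to agree through time $n$, except with probability $n/L$.

Consider the modified Metropolis kernel. In a mode or the funnel, the level moves in each available direction with probability $1/\Delta$ below $2d$, and has downward drift above $2d$. From $o$, the gate $\gamma_s$ is entered with probability $p_s/\Delta$. From a gate, each of its two neighbors is entered with probability $1/\Delta$. Standard hitting-time bounds on a path, together with the observation about closed states, give two facts:

1. From any state, the expected time to reach either the funnel or level $2d$ of a mode is $O(d^3)$.
2. From the funnel or a gate, the expected time to enter a mode is $O(d^3)$. Enlarging $m_0$ if necessary, this time exceeds $m_0$ with probability at most $1/L$.

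**Proposition B.2.** *Condition on a path of chain 2 in $\mathcal G_2$, and on the modified chain 1 up to a time $m\ge t_1$. For $m+2B\le m'\le n$,*

$$|Eg^*(X_{m'})|\le1/L,\qquad\|\mathcal L(X_{m'})-\pi\|_{\rm TV}\le C/d .$$

*Proof.* For both samplers, an attempt made at level $2d$ of a mode leads to the funnel. By fact 1, in each block of $Cd^3$ steps the chain visits the funnel with probability at least $cd^{-6}$. It therefore does so during $[m,m+B]$, except with probability at most $1/L$.

After this visit, let $Y$ record whether the chain is in the funnel, at a gate or in a mode, together with its level where defined. Then $Y$ is a time-inhomogeneous Markov chain whose transition probabilities depend neither on the sign nor on the core. For Metropolis moves this follows from the probabilities above. An IR-MCMC attempt ignores the current state. An equi-energy attempt depends only on the level, and the bins of the gates are empty on $\mathcal G_2$.

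Each move from $o$ to a gate chooses sign $s$ with probability $p_s$, independently of $Y$ and of the attempt times. That sign is kept until the next visit to the funnel. So given $Y$ and the attempt times, a chain that is in a mode is in $M_s$ with probability $p_s$. This proves the first bound.

For the second, there is no attempt in the last $2m_0$ steps before $m'$, except with probability $2m_0(1-\alpha)=O(1/d)$. Condition on this event. By fact 2, the chain is in $M_s$ at time $m'-m_0$ with probability $p_s+O(1/L)$. By Lemma 4.1, its law at time $m'$ is within $O(1/L)$ of $\sum_sp_s\pi|_{M_s}$. For $f\in\mathcal F_d$, this mixture is within $O(L^{-4})$ of $\pi$ by (1). □

The failure of $\mathcal G_2$ or of the coupling has probability at most $CdnL^{-1/2}\le Cd/n$. The total variation bound in Theorem 5.1 now follows.

For the mean-squared errors, expand the square as a sum over pairs of times. Only a fraction $O(d^{14}/n)$ of the pairs have an element before $t_1$ or are less than $2B$ apart. Apply Proposition B.2 to each remaining pair, conditioning at the earlier time. For $|g|\le1$ this gives

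$$\mathrm{MSE}_n(g)\le\frac{Cd^{14}}n+\frac Cd,\qquad\mathrm{MSE}_n(g^*)\le\frac{Cd^{14}}n+\frac1L\le\frac{d^{15}}n .$$

### B.3. IR-MCMC at all later times.

Resampling from $k$ independent uniform states selects $x$ with probability

$$r(x)=\frac k{|\mathcal X_d|}\,E\,\frac{f(x)}{f(x)+W},$$

where $W$ is the sum of $f$ over $k-1$ such states. This is an increasing function of $f(x)$.

Comparison with the leaves of the funnel shows that the closed states have total probability at most $9/L$. Comparison with the open cores shows that the gates have total probability at most $2/L^3$. The number of states of $M_s$ at each level is proportional to $N_s$. So given that the selected state is in a mode, it is in $M_s$ with probability $p_s$. If it is in the funnel, the Metropolis chain next enters $M_s$ with the same probability $p_s$.

Now let $n\ge d^{15}$ be arbitrary. With probability $1-O(1/d)$, the last attempt was between $2m_0$ and $d^7$ steps ago. Attempt times are independent of chain 2, so the preceding paragraph applies given this time. Over at most $d^7$ steps the modification of Section B.2 has effect at most $d^7/L$. Fact 2, Lemma 4.1 and (1) give $\|\pi_n-\pi\|_{\rm TV}\le C/d$. □

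## APPENDIX C: MIXING ON ORBITS FOR THE POTTS MODEL

In this appendix, constants may depend on $q$ and $\lambda$.

**Lemma C.1.** *For $\lambda\ge q\ge3$, the chain induced by $T_1$ on unordered vectors of color counts is within $1/d$ of stationarity after at most $d^C$ steps, from any initial state.*

*Proof.* By Stirling's formula, the probability of a vector of proportions $a$ is proportional to $\exp\{d\Psi(a)+O(\log d)\}$, where

$$\Psi(a)=\sum_kh(a_k),\qquad h(x)=\tfrac\lambda2x^2-x\log x .$$

The function $h$ is concave on $[0,1/\lambda]$ and convex on $[1/\lambda,1]$. Order the colors so that $a_1$ is largest. Then $a_1\ge1/q\ge1/\lambda$. We construct a path in three stages, along which $\Psi$ does not decrease.

First, for each $k\ge2$ with $a_k>1/\lambda$, transfer mass from $a_k$ to $a_1$ until $a_k=1/\lambda$. By convexity, $\Psi$ does not decrease. Second, move $a_2,\dots,a_q$ linearly to their average. By concavity, $\Psi$ does not decrease.

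The path is now on the line $a_1=x\ge1/q$, $a_k=(1-x)/(q-1)$ for $k\ge2$. The restriction $\psi$ of $\Psi$ to this line satisfies

$$\psi'(1/q)=0,\qquad\psi''(x)=\frac{\lambda q}{q-1}-\frac1{x(1-x)},\qquad\psi'(1-)=-\infty .$$

For $\lambda\ge q\ge3$, the function $\psi''$ is first positive and then negative on $(1/q,1)$. So $\psi$ increases to a unique maximum and then decreases. The third stage moves along the line to that maximum.

The path has at most $q+1$ segments. Approximate it within $O(1/d)$ by $O(d)$ single-site moves, ending at a fixed orbit $y^*$. A displacement of $O(1/d)$ changes $\Psi$ by $O(\log d/d)$. Let $\nu$ be the stationary law on orbits. Then every orbit on the path from $y$ has probability at least $d^{-C}\nu(y)$. Each move has transition probability at least $e^{-\lambda}/(qd)$.

Writing $\mathcal E$ for the Dirichlet form, Cauchy–Schwarz gives

$$\nu(y)\big(g(y)-g(y^*)\big)^2\le d^C\mathcal E(g,g).$$

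There are at most $(d+1)^q$ orbits, so the spectral gap is at least $d^{-C}$. The holding probability is at least $1/q$ and $\min\nu\ge e^{-Cd}$. The lemma follows. □

## REFERENCES

Aaronson, S., Kothari, R., Kretschmer, W., and Thaler, J. (2020), "Quantum lower bounds for approximate counting via Laurent polynomials," in *Computational Complexity Conference*.

Apers, S., Sarlette, A., and Ticozzi, F. (2021), "Characterizing limits and opportunities in speeding up Markov chain mixing," *Stochastic Processes and their Applications*, 136, 145–191.

Atchadé, Y. F. (2009), "Resampling from the past to improve on MCMC algorithms," *Far East Journal of Theoretical Statistics*, 27, 81–99.

Atchadé, Y. F. (2010), "A cautionary tale on the efficiency of some adaptive Monte Carlo schemes," *Annals of Applied Probability*, 20, 841–868.

Atchadé, Y. F., and Wang, Y. (2015), "On the convergence rates of some adaptive Markov chain Monte Carlo algorithms," *Journal of Applied Probability*, 52; arXiv:1207.6779.

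Ben-Hamou, A., Oliveira, R. I., and Peres, Y. (2018), "Estimating graph parameters via random walks with restarts," in *ACM-SIAM Symposium on Discrete Algorithms*.

Bhatnagar, N., and Randall, D. (2004), "Torpid mixing of simulated tempering on the Potts model," in *ACM-SIAM Symposium on Discrete Algorithms*, 478–487.

Blanca, A., Gheissari, R., and Zhang, X. (2025), "Mean-field Potts and random-cluster dynamics from high-entropy initializations," in *ACM-SIAM Symposium on Discrete Algorithms*.

Böhler, E., Glaßer, C., and Meister, D. (2006), "Error-bounded probabilistic computations between MA and AM," *Journal of Computer and System Sciences*, 72, 1043–1076.

Brown, A., and Rosenthal, J. S. (2024), "Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo," arXiv:2411.17084.

Chapman, D. G., and Robbins, H. (1951), "Minimum variance estimation without regularity assumptions," *Annals of Mathematical Statistics*, 22, 581–586.

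Chen, F., Lovász, L., and Pak, I. (1999), "Lifting Markov chains to speed up mixing," in *ACM Symposium on Theory of Computing*, 275–281.

Childs, A. M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S., and Spielman, D. A. (2003), "Exponential algorithmic speedup by a quantum walk," in *ACM Symposium on Theory of Computing*, 59–68.

Ellis, R. S., and Wang, K. (1990), "Limit theorems for the empirical vector of the Curie-Weiss-Potts model," *Stochastic Processes and their Applications*, 35, 59–79.

Ge, R., Lee, H., and Risteski, A. (2018), "Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo," in *Advances in Neural Information Processing Systems*.

Geyer, C. J. (1991), "Markov chain Monte Carlo maximum likelihood," in *Proceedings of the 23rd Symposium on the Interface*, 156–163.

Goldreich, O., and Ron, D. (2002), "Property testing in bounded degree graphs," *Algorithmica*, 32, 302–343.

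Haario, H., Saksman, E., and Tamminen, J. (2001), "An adaptive Metropolis algorithm," *Bernoulli*, 7, 223–242.

He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C. (2026), "Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework," arXiv:2605.05877.

Kou, S. C., Zhou, Q., and Wong, W. H. (2006), "Equi-energy sampler with applications in statistical inference and statistical mechanics," *Annals of Statistics*, 34, 1581–1619.

*Mixing of symmetry-aware Markov chains* (2026), arXiv:2612.35953.

Pillai, N. S., and Smith, A. (2013), "Finite sample properties of adaptive Markov chains via curvature," arXiv:1309.6699.

Rudzis, P. (2026), "Spectral gap bounds for parallel tempering derived from the partition function," arXiv:2612.04551.

Schmidler, S. C., and Woodard, D. B., "Lower bounds on the convergence rates of adaptive MCMC methods," manuscript, Duke University and Cornell University.

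Woodard, D. B., Schmidler, S. C., and Huber, M. (2009), "Sufficient conditions for torpid mixing of parallel and simulated tempering," *Electronic Journal of Probability*, 14, 780–804.
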